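# On the central limit theorem for mixtures of copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a copula $C$, a weight $0<a<1$ and a nonzero centered square integrable function $f$. We prove that the sums of $f$ along the stationary Markov chain generated by $aC+(1-a)D$ satisfy the central limit theorem, with norming $\sqrt n$, for every copula $D$ if and only if the lazy chain of $C$ is strongly mixing and $f$ has finite $H_{-1}$ norm with respect to $C$. If $C$ is ergodic and its lazy chain is not strongly mixing, then a Baire generic $D$ destroys the theorem under every norming, and we identify the interval over which the normalized variance oscillates. We also find the sharp sufficient condition on the strong mixing rate of $C$ and the tail of $f$. It is the Doukhan–Massart–Rio condition with an extra factor $n$.

## 1 Introduction

### 1.1 Motivation and background

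Mixing coefficients of copula-based Markov chains are studied mostly as a route to limit theorems. Longla and Peligrad (2012) and Longla (2015) found that one good component controls a whole mixture. If $C$ generates a $\beta$-, $\rho$-, $\phi$- or $\psi'$-mixing chain, then so does every convex combination containing $C$. Strong mixing of mixtures was treated by Longla, Muia Nthiani and Djongreba Ndikwa (2021).

Under $\rho$-mixing, the central limit theorem (CLT) follows for all square integrable functions. Under $\beta$-mixing or strong mixing, these results provide no rate and yield no limit theorem by themselves. This paper answers the question behind them: *for which copulas $C$ and functions $f$ does the CLT hold in every mixture containing $C$?*

The general theory supplies some sufficient conditions. Kipnis and Varadhan (1986) proved the CLT for reversible ergodic chains and functions of finite $H_{-1}$ norm. The extensions of Varadhan (1995), Horváth, Tóth and Vető (2012) and Cuny and Lin (2016) use sector or normality conditions, which an arbitrary second component need not respect. For absolutely regular chains, a linear bound on the variance is enough (Chen, 1999; see also Peligrad, 2022). Doukhan, Massart and Rio (1994) gave the sharp condition on rates and tails for a single strongly mixing sequence. In the converse direction, Brown, Rosenthal and Zhou (2026) showed that finite asymptotic variance is necessary for square integrable functions of reversible ergodic chains.

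Many chains satisfy the CLT without being strongly mixing. Our main finding is that strong mixing, of the lazy chain, becomes necessary once the CLT is required to survive mixtures. This is so even for a single function, and even if the second component has an arbitrarily small prescribed weight.

### 1.2 Definitions

Let $\lambda$ be Lebesgue measure on $[0,1]$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of real $L^2$, and $L^2_0$ for the centered functions. A copula $P$ generates a stationary Markov chain $(X_k,k\in\mathbb Z)$ with marginal $\lambda$. Other marginals are covered by composing $f$ with a quantile function. Put
$$S_n=f(X_0)+\dots+f(X_{n-1}).$$

We identify $P$ with the operator $Pg(x)=\mathbb E(g(X_1)\mid X_0=x)$. Copulas then correspond bijectively to Markov operators, that is, positive operators preserving constants and integrals (Olsen, Darsow and Nguyen, 1996). The copula $M(x,y)=\min(x,y)$ is the identity $I$, the independence copula is $\Pi g=\int g\,d\lambda$, and the transposed copula is the adjoint $P^*$.

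The coefficients that we need are
$$\alpha_n=\sup_{A,A'}|\mathbb P(X_0\in A,X_n\in A')-\lambda(A)\lambda(A')|,$$
the total variation distance $\beta_n$ between the law of $(X_0,X_n)$ and $\lambda\times\lambda$, and the norm $\rho_n$ of $P^n$ on $L^2_0$. The chain is *strongly mixing* if $\alpha_n\to0$ and *$\rho$-mixing* if $\rho_n\to0$. The *lazy chain* of $C$ is the chain generated by $(C+M)/2$. It serves to remove periodicity; see Remark 11.

The Dirichlet form of $P$ is
$$\mathcal E_P(g)=\langle g,(I-P)g\rangle=\tfrac12\mathbb E\,(g(X_1)-g(X_0))^2 .$$
It is affine in $P$, weakly lower semicontinuous in $g$, and equal to $\mathcal E_{P^*}(g)$. The chain is ergodic exactly when $\mathcal E_P$ vanishes only on constants, and we then call $P$ ergodic. By Jensen's inequality,
$$\|(I-P)g\|^2\le 2\mathcal E_P(g),\qquad \|(I-P^*)g\|^2\le2\mathcal E_P(g).\tag{1}$$
The $H_{-1}$ norm with respect to $C$ is
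$$\|f\|_{-1}=\sup\{\langle f,g\rangle: g\in L^2,\ \mathcal E_C(g)\le1\}.$$

We give the set of copulas the strong operator topology, in which $D_m\to D$ means $\|D_mg-Dg\|\to0$ for all $g$. This is the topology of the metric of Trutschnig (2011). For an orthonormal basis $(g_i)$, it is induced by the complete metric $\sum_i2^{-i}\|Dg_i-D'g_i\|$. A property holds for *generic* $D$ if it holds on a dense $G_\delta$ set.

### 1.3 Setup and Results

Throughout, $C$ is a copula, $0<a<1$, $b=1-a$, and $f\in L^2_0$ is not zero. Normal laws may have variance zero.

**Theorem 1 (Characterization).** *The following statements are equivalent.*

1. *For every copula $D$, along the chain generated by $aC+bD$, the sequence $S_n/\sqrt n$ converges in distribution to a normal law.*
2. *For every convex combination of copulas in which $C$ has positive weight, $\mathbb ES_n^2/n$ has a finite limit $\sigma^2$, and $(S_{\lfloor nt\rfloor}/\sqrt n)_{0\le t\le1}$ converges weakly to $\sigma$ times a standard Brownian motion.*
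3. *The lazy chain of $C$ is strongly mixing and $\|f\|_{-1}<\infty$.*

The main step is the necessity of strong mixing. It follows from a description of the typical mixture when that condition fails. Define
$$J=\text{closure of }\big\{2\langle f,w\rangle-\|f\|^2:\ w\in L^2_0,\ \|w-aCw-f\|\le b\|w\|\big\}.$$

**Theorem 2 (Generic mixtures).** *Let $C$ be ergodic, and take the sums $S_n$ along the chain generated by $aC+bD$. Then $J$ is a nondegenerate subinterval of $[0,\infty)$, and the following statements hold.*

1. *For every copula $D$, all finite limit points of $\mathbb ES_n^2/n$ lie in $J$.*
2. *Suppose that the lazy chain of $C$ is not strongly mixing. Then, for generic $D$:*
   - *every point of $J$ is a limit point of $\mathbb ES_n^2/n$;*
   - *for every probability measure $\nu$ on $J$, some subsequence of $S_n/\sqrt n$ converges in distribution to $\int N(0,s)\,\nu(ds)$;*
   - *no constants $c_n$ and $d_n>0$ make $(S_n-c_n)/d_n$ converge to a nondegenerate law.*

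The third result turns Theorem 1 into a condition on mixing rates. Let $1/4=\gamma_0\ge\gamma_1\ge\cdots$ tend to zero. Let $Q$ be nonnegative, nonincreasing and square integrable on $(0,1)$. Say that $f$ is *dominated by $Q$* if $\lambda(|f|>s)\le\lambda(Q>s)$ for all $s\ge0$. Consider the condition
$$\sum_{n\ge1}n\int_0^{\gamma_n}Q^2(u)\,du<\infty.\tag{2}$$
Without the factor $n$, this is the condition of Doukhan, Massart and Rio (1994).

**Theorem 3 (Rates).**

1. *If (2) holds, the statements of Theorem 1 hold whenever the chain of $C$ satisfies $\alpha_n\le\gamma_n$ for $n\ge1$ and $f$ is dominated by $Q$.*
2. *If (2) fails, there are a copula $C$ with $\alpha_n\le\beta_n\le\gamma_n$ for $n\ge1$ and an $f\in L^2_0$ dominated by $Q$ with the following property. For each $a\in(0,1)$ there is a copula $D$ such that $S_n/\sqrt n$ is not tight under $aC+bD$. For $a=1/2$ one can take $D=C^*$.*

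Call $f$ *stable for $C$* if the statements of Theorem 1 hold. Two mixing conditions can then be recovered from the CLT.

**Corollary 4.** *If the lazy chain of $C$ is strongly mixing, the stable functions are dense in $L^2_0$. Otherwise no nonzero function is stable. All nonzero functions in $L^2_0$ are stable if and only if the lazy chain is $\rho$-mixing.*

Section 2 contains the proofs, beginning with Theorem 2. Examples follow in Section 3.

## 2 Proofs of the Theorems

### 2.1 Preliminaries

We use the following case of the theorem of Gordin and Lifšic (1978). If a Markov operator $P$ has norm less than 1 on centered functions, then $S_n/\sqrt n$ converges, together with its second moment, to the centered normal law of variance
$$\sigma^2(P)=2\langle f,(I-P)^{-1}f\rangle-\|f\|^2.\tag{3}$$

The next lemma collects familiar ideas. Property (b) is the strong ergodicity of Schmidt (1980), and (c) is a form of the weak Poincaré inequality of Röckner and Wang (2001).

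**Lemma 5.** *The following are equivalent.*

(a) *The lazy chain of $C$ is strongly mixing.*

(b) *If $\mathcal E_C(1_{A_k})\to0$, then $\lambda(A_k)\lambda(A_k^c)\to0$.*

(c) *If $g_k\in L^2$ have median $0$ and $\mathcal E_C(g_k)\to0$, then $g_k\to0$ in measure.*

*They hold if the chain of $C$ is strongly mixing, and they imply that $C$ is ergodic.*

*Proof.* For any copula $P$ we have $\mathcal E_P(1_A)=\mathbb P(X_0\in A,X_1\notin A)$. Hence
$$\lambda(A)\lambda(A^c)\le\alpha_n+n\mathcal E_P(1_A).$$
So (b) follows from strong mixing of either $C$ or $(C+M)/2$.

Assume (b), take $g_k$ as in (c), and fix $\delta>0$. Then
$$\int_0^\delta\mathcal E_C(1_{\{g_k>t\}})\,dt\le\mathbb E|g_k(X_1)-g_k(X_0)|\to0 .$$
Choose $t_k\in(0,\delta)$ along which the integrand tends to zero. Since $\lambda(g_k>t_k)\le1/2$, property (b) gives $\lambda(g_k>\delta)\to0$. The same argument applies to $-g_k$, which proves (c). Clearly (c) implies ergodicity.

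Assume (c), and put $T=(I+C)/2$. Expanding the square gives
$$\|Tg\|^2\le\|g\|^2-\tfrac12\mathcal E_C(g).\tag{4}$$
For any sets $A_n$ there are therefore $k_n<n$ with $\mathcal E_C(T^{k_n}1_{A_n})\le2/n$. These functions take values in $[0,1]$, so their variances tend to zero by (c). The variance of $T^n1_{A_n}$ is no larger. As the sets were arbitrary, (a) follows. ∎

### 2.2 Theorem 2

Put $B=I-aC$, acting on $L^2_0$, and
$$q(w)=\|Bw-f\|^2-b^2\|w\|^2 .$$
Since $\|Bw\|\ge b\|w\|$, the function $q$ is convex. It is negative at $w_0=B^{-1}f$. Thus $\{q<0\}$ is a nonempty open convex set, dense in $\{q\le0\}$, and
$$J_0=\{2\langle f,w\rangle-\|f\|^2:q(w)<0\}$$
is a nonempty open interval with closure $J$. If $q(w)\le0$, then $\|w-f\|\le\|Bw-f\|+a\|w\|\le\|w\|$. Hence $J\subset[0,\infty)$.

**Proof of Statement 1.** Let $P=aC+bD$ and $\Lambda=a(I-C)$, so that $B=bI+\Lambda$. Define
$$\Psi(w,e)=\|\Lambda w-f+e\|^2+2b\langle\Lambda w-f,w\rangle-b\|e\|^2 .$$
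Then $\Psi(w,0)=q(w)$. By (1), $2\langle\Lambda w,w\rangle\ge\|\Lambda w\|^2/a$. The quadratic part of $\Psi$ is therefore at least $\|\Lambda w+ae\|^2/a$, so $\Psi$ is convex.

Set $e_k=P^kf$ and $W_k=\sum_{j<k}e_j$. The identity $W_k+e_k=f+PW_k$ reads
$$bDW_k=bW_k+\Lambda W_k-f+e_k .$$
Expanding $\|DW_k\|^2\le\|W_k\|^2$ gives
$$\Psi(W_k,e_k)\le b(\|W_k\|^2-\|W_{k+1}\|^2).$$
Let $\bar W_n$ and $\bar e_n$ be the averages over $0\le k<n$. Since $W_0=0$, convexity yields $\Psi(\bar W_n,\bar e_n)\le0$. Also $\bar e_n\to0$ by the mean ergodic theorem.

For fixed $\theta\in(0,1)$ and large $n$, it follows that
$$q\big((1-\theta)\bar W_n+\theta w_0\big)\le(1-\theta)\Psi(\bar W_n,\bar e_n)+\theta\,\Psi\Big(w_0,-\frac{1-\theta}{\theta}\bar e_n\Big)<0 .$$
On the other hand, $\mathbb ES_n^2/n=2\langle f,\bar W_n+\bar e_n\rangle-\|f\|^2$. So every finite limit point $s$ satisfies
$$(1-\theta)s+\theta\big(2\langle f,w_0\rangle-\|f\|^2\big)\in J.$$
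Let $\theta\to0$. ∎

Statement 2 rests on two lemmas. The first finds a spare coordinate of the state space that $C$ hardly moves. The second lets $D$ use this coordinate as a counter confined to a long interval. The confinement is almost invisible in one step, but it changes the variance in the long run.

We work on the unit square with Lebesgue measure and coordinates $(x,y)$. Functions of $x$ are also regarded as functions on the square. The operator $C\otimes I$ moves $x$ by $C$ and keeps $y$. The first lemma is in the spirit of Jones and Schmidt (1987).

**Lemma 6.** *Suppose that $C$ is ergodic and its lazy chain is not strongly mixing. There are measure-preserving isomorphisms $\Phi_m:[0,1]\to[0,1]^2$, modulo null sets, such that the unitary operators $U_mF=F\circ\Phi_m$ satisfy*
$$U_m^{-1}g\to g\quad\text{for all }g\in L^2[0,1],\qquad U_m^{-1}CU_m\to C\otimes I\quad\text{strongly}.$$

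*Proof.* By Lemma 5 there are sets $A_k$ with $\mathcal E_C(1_{A_k})\to0$ and $\lambda(A_k)\to\pi\in(0,1)$. Every weak limit point of $1_{A_k}$ has zero Dirichlet form, so it is constant. Thus $\lambda(G\cap A_k)\to\pi\lambda(G)$ for each Borel set $G$.

Given $m$, we can therefore choose $k_1<\dots<k_m$ successively so that $\xi=(1_{A_{k_1}},\dots,1_{A_{k_m}})$ has two properties:

- along the chain of $C$, we have $\mathbb P(\xi(X_0)\ne\xi(X_1))\le1/m$;
- the law of $(\lceil mx\rceil,\xi(x))$ is within $1/m$, in total variation, of the product of the uniform law on $\{1,\dots,m\}$ and $m$ Bernoulli$(\pi)$ laws.

Partition $[0,1]$ into intervals $Y_e$, $e\in\{0,1\}^m$, whose lengths are the Bernoulli product probabilities. Nonatomic standard measure spaces of equal mass are isomorphic. So there is an isomorphism $\Phi_m=(\Phi_m',\Phi_m'')$ which, outside a set of measure at most $1/m$, maps each set $\{\lceil mx\rceil=i,\ \xi=e\}$ into $(\frac{i-1}m,\frac im]\times Y_e$.

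The diameters of these rectangles tend to zero uniformly. Hence $\Phi_m'(x)\to x$ in measure, and $\Phi''_m(X_1)-\Phi''_m(X_0)\to0$ in probability.

It follows that $g\circ\Phi_m'\to g$ in $L^2$, first for continuous $g$ and then for all $g\in L^2$. This is the first assertion. For continuous $\chi$, put $\chi_m=\chi\circ\Phi_m''$. Then $U_m(g\otimes\chi)-g\chi_m\to0$ for every $g\in L^2$, and
$$\|C(g\chi_m)-(Cg)\chi_m\|^2\le\mathbb E\big[g(X_1)^2(\chi_m(X_1)-\chi_m(X_0))^2\big]\to0 .$$
So $CU_m(g\otimes\chi)-U_m(Cg\otimes\chi)\to0$. Such products span a dense subspace, which proves the second assertion. ∎

Adding an auxiliary variable to a chain is the lifting idea of Diaconis, Holmes and Neal (2000). Here it serves to prescribe the variance.

**Lemma 7.** *Let $s\in J_0$, let $D_0$ be a copula, let $g_1,\dots,g_l\in L^2[0,1]$, and let $\delta>0$. There is a Markov operator $R$ on the square, of norm less than 1 on centered functions, such that*
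$$\|Rg_i-D_0g_i\|<\delta\qquad(1\le i\le l)\tag{5}$$
*and $\sigma^2(aC\otimes I+bR)=s$.*

*Proof.* **Step 1: reduction.** Write $s=2\langle f,v\rangle-\|f\|^2$ with $q(v)<0$. Fix $\varepsilon\in(0,b)$ so small that, with $c=b-\varepsilon$,
$$\|Bv-f\|<c\|v\|,\qquad 2\varepsilon\|g_i\|<b\delta\quad(1\le i\le l).$$
We have $\|Bu-f\|-c\|u\|\ge\varepsilon\|u\|-\|f\|$ for all $u$. So the line $v+\mathbb Rf$ contains points $v_\pm\neq0$ with
$$\|Bv_\pm-f\|=c\|v_\pm\|,\qquad\langle f,v_-\rangle<\langle f,v\rangle<\langle f,v_+\rangle .$$

The operators that satisfy (5) and have norm less than 1 on centered functions form a convex set. On each segment of this set the variance (3) is continuous. It is therefore enough to find, for each sign, an operator in this set whose variance is arbitrarily close to $2\langle f,v_\pm\rangle-\|f\|^2$.

Fix the sign. The functions $v_\pm$ and $(Bv_\pm-f)/c$ have the same nonzero norm. Approximate them, respectively, by bounded functions $w,p\in L^2_0$, rescaled so that
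$$\|w\|=\|p\|.\tag{6}$$
Both $\|w-v_\pm\|$ and the norm of $\Delta=f-Bw+cp$ can be made as small as we wish.

**Step 2: the counter.** Let $\mu$ be the law of a pair $\omega=(x,x')$ with copula $D_0$, and put
$$h(\omega)=p(x)-w(x').$$
This function is bounded and centered. Take $L>\|h\|_\infty$. Let the coordinate $y$ range over $[-L,L]$, to be rescaled to $[0,1]$ at the end. Under the measure $\hat\mu=\mu\otimes dy/(2L)$, consider the sets
$$\mathrm{Out}_\pm=\{(\omega,y):\pm(y+h(\omega))>L\},\qquad \mathrm{In}_\pm=\{(\omega,y):\pm(y-h(\omega))>L\}.$$
Since $\int h^+d\mu=\int h^-d\mu$, all four have the same measure, which is $O(1/L)$. If $h=0$ almost everywhere, they are null and can be ignored below.

Define a transition $K$ from $(x,y)$ as follows. Draw $x'$ from $D_0$ given $x$.

- If $(\omega,y)\notin\mathrm{Out}_+\cup\mathrm{Out}_-$, move to $(x',y+h(\omega))$.
- If $(\omega,y)\in\mathrm{Out}_\pm$, draw an independent point $(\tilde x,\tilde x',\tilde y)$ from $\hat\mu(\cdot\mid\mathrm{In}_\pm)$, with the same sign, and move to $(\tilde x',\tilde y)$.

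The map $(\omega,y)\mapsto(\omega,y+h(\omega))$ carries $\hat\mu$ outside the Out sets to $\hat\mu$ outside the In sets. The second rule supplies the missing mass. So $K$ preserves the uniform law of $(x,y)$. The second rule is used with probability $O(1/L)$, and hence
$$\|Kg-D_0g\|\to0\qquad(L\to\infty)\tag{7}$$
for bounded functions $g$ of $x$. By density, (7) holds for all $g\in L^2[0,1]$.

Let $F(x,y)=w(x)+y$, and define
$$r(\omega,y)=\mathbb E\big(F(\text{new state})\mid\omega,y\big)-p(x)-y .$$
By the choice of $h$, the function $r$ vanishes outside the Out sets. It is bounded uniformly in $L$, because on $\mathrm{Out}_\pm$ and $\mathrm{In}_\pm$ the counter is within $\|h\|_\infty$ of $\pm L$. Thus $\int r^2d\hat\mu=O(1/L)$.

Integrating in $y$, and using $p(x)=w(x')+h$ and (6), we obtain
$$\begin{aligned}
2L\int_{\mathrm{Out}_+}r\,d\hat\mu
&=2L\int_{\mathrm{In}_+}(w(x')+y-L)\,d\hat\mu-2L\int_{\mathrm{Out}_+}(p(x)+y-L)\,d\hat\mu\\
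&=\int\Big(h^-w(x')-\tfrac12(h^-)^2-h^+p(x)+\tfrac12(h^+)^2\Big)d\mu\\
&=-\int\Big(h\,w(x')+\tfrac12h^2\Big)d\mu=\tfrac12\big(\|w\|^2-\|p\|^2\big)=0 .
\end{aligned}$$
Invariance gives $\int r\,d\hat\mu=0$, so the integral over $\mathrm{Out}_-$ also vanishes.

Let $H(x,y)$ be square integrable, and let $H_\pm$ be its averages over $\mathrm{Out}_\pm$. Conditionally on either of these events, the old and new states are independent. Therefore
$$2\mathcal E_K(H)\ge\sum_\pm\int_{\mathrm{Out}_\pm}(H-H_\pm)^2d\hat\mu.$$
Since $r$ has integral zero on each Out set, the Cauchy–Schwarz inequality gives
$$|\langle KF-p-y,H\rangle|=\Big|\int rH\,d\hat\mu\Big|\le O(L^{-1/2})\,\mathcal E_K(H)^{1/2}.\tag{8}$$

**Step 3: the variance.** Let $\eta=L^{-3}$, with $L$ large, and let $\tilde\Pi$ denote integration in both variables. Set
$$bR=\varepsilon\,\Pi\otimes I+c(1-\eta)K+c\eta\,\tilde\Pi,\qquad P=aC\otimes I+bR .$$
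The last term of $R$ makes its norm on centered functions less than 1. By (7) and the choice of $\varepsilon$, condition (5) holds for large $L$.

Let $H$ be the centered solution of $(I-P^*)H=f$, and put $\Gamma=\langle f,H\rangle$. Then $\sigma^2(P)=2\Gamma-\|f\|^2$ and
$$\Gamma=\mathcal E_P(H)\ge\varepsilon\|H-(\Pi\otimes I)H\|^2+c(1-\eta)\mathcal E_K(H)+c\eta\|H\|^2 .\tag{9}$$
Because $a+\varepsilon+c=1$, we have
$$(I-P)F=f-\Delta-c(KF-p-y)+c\eta KF .$$

Take the inner product with $H$. The left side gives $\langle F,f\rangle=\langle w,f\rangle$. As $\Delta$ is a centered function of $x$, it is orthogonal to $(\Pi\otimes I)H$. Also $\|KF\|\le\|F\|=O(L)$. So (8) and (9) yield
$$|\Gamma-\langle f,w\rangle|\le\big(\varepsilon^{-1/2}\|\Delta\|+O(L^{-1/2})\big)\sqrt\Gamma .$$
Here $\varepsilon$ is fixed. Choosing first $w,p$ and then $L$, we bring $\Gamma$ arbitrarily close to $\langle f,v_\pm\rangle$, as required in Step 1. ∎

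**Proof of Statement 2.** For two laws with finite second moments, let $d$ be their Lévy distance plus the absolute difference of their second moments. For fixed $n$, the law of $S_n$ is $d$-continuous under strong convergence of the operator $P$ and $L^2$ convergence of $f$. This follows from
$$\mathbb Ee^{itS_n}=\int(e^{itf}P)^n1,\qquad \mathbb ES_n^2=n\|f\|^2+2\sum_{k=1}^{n-1}(n-k)\langle f,P^kf\rangle .$$

Write $N_\nu=\int N(0,s)\,\nu(ds)$. For a finitely supported $\nu=\sum_i\nu_i\delta_{s_i}$ on $J_0$ and an integer $j\ge1$, define
$$\mathcal G(\nu,j)=\big\{D:\ \text{under }aC+bD,\ d(\operatorname{law}(S_n/\sqrt n),N_\nu)<1/j\ \text{ for some }n\ge j\big\}.$$
This set is open. We show that it meets every basic neighborhood
$$\mathcal O=\{D:\|Dg_k-D_0g_k\|<\delta,\ 1\le k\le l\}.$$

Cut the square into horizontal strips of heights $\nu_i$. On the $i$th strip, place a rescaled copy of the operator that Lemma 7 provides for $s_i$. The resulting Markov operator $R$ satisfies (5). The chain of $aC\otimes I+bR$ stays in its initial strip, so the law of $S_n/\sqrt n$ tends to $N_\nu$ in the distance $d$. Fix $n\ge j$ for which this distance is less than $1/j$.

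Now define copulas $D_m=U_mRU_m^{-1}$. By Lemma 6,
$$\|D_mg_k-D_0g_k\|=\|RU_m^{-1}g_k-U_m^{-1}D_0g_k\|\to\|Rg_k-D_0g_k\|<\delta .$$
The law of $S_n$ for the pair $(aC+bD_m,f)$ equals its law for the pair $(aU_m^{-1}CU_m+bR,\ U_m^{-1}f)$. The latter pair converges to $(aC\otimes I+bR,f)$. Hence $D_m\in\mathcal O\cap\mathcal G(\nu,j)$ for large $m$.

Intersect the sets $\mathcal G(\nu,j)$ over all $j$ and all $\nu$ with rational weights and rational atoms in $J_0$. By Baire's theorem, this gives a dense $G_\delta$ set. The first two assertions hold on it, because these $\nu$ are weakly dense among probability measures on $J$, the map $\nu\mapsto N_\nu$ is weakly continuous, and sets of limit points are closed.

Finally, take $0<s<s'$ in $J$. Both $N(0,s)$ and the non-normal law $\frac12N(0,s)+\frac12N(0,s')$ are subsequential limits of $S_n/\sqrt n$. The convergence of types theorem gives the third assertion. ∎

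### 2.3 Theorem 1

Statement 2 clearly implies Statement 1.

**Statement 3 implies Statement 2.** Let $P$ contain $C$ with weight $a'>0$. Then $\mathcal E_P\ge a'\mathcal E_C$. So $P$ is ergodic, it has property (c) of Lemma 5, and for some $\kappa<\infty$,
$$|\langle f,g\rangle|\le\kappa\,\mathcal E_P(g)^{1/2}\qquad(g\in L^2).\tag{10}$$

Write $\nabla g=g(X_1)-g(X_0)$. As in Kipnis and Varadhan (1986), let $u_\varepsilon=((1+\varepsilon)I-P)^{-1}f$. By (10),
$$\varepsilon\|u_\varepsilon\|^2+\mathcal E_P(u_\varepsilon)=\langle f,u_\varepsilon\rangle\le\kappa^2 .$$
Thus $\varepsilon u_\varepsilon\to0$ as $\varepsilon\to0$, and $\nabla u_\varepsilon$ has a weak $L^2$ limit point $\theta=\theta(X_0,X_1)$. It satisfies $\mathbb E(\theta\mid X_0)=-f(X_0)$.

The weak and norm closures of a subspace coincide, so $\nabla g_j\to\theta$ in $L^2$ for some $g_j\in L^2$. By property (c), we may pass to a subsequence and add constants so that
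$$\lambda(|g_{j+1}-g_j|>2^{-j})\le2^{-j}.$$
Then $g_j$ converges almost everywhere to a finite measurable function $u$, and $\theta=\nabla u$. Consequently
$$S_n=\sum_{k<n}\big(f(X_k)+\theta(X_k,X_{k+1})\big)+u(X_0)-u(X_n).$$
The summands are stationary, ergodic, square integrable martingale differences, so they obey the invariance principle (Billingsley, 1999, Theorem 18.3). The remainder is bounded in probability. This proves convergence of the finite-dimensional distributions.

For tightness we use the forward-backward martingale decomposition (Wu, 1999; Cuny and Lin, 2016). By (10) and the Riesz theorem, there is a square integrable $\zeta(X_0,X_1)$ with $\langle f,g\rangle=\mathbb E(\zeta\nabla g)$ for all $g$. With $\zeta_k=\zeta(X_{k-1},X_k)$, this says that $f(X_k)=\mathbb E(\zeta_k-\zeta_{k+1}\mid X_k)$. Equivalently,
$$f(X_k)=\big[\zeta_{k+1}-\mathbb E(\zeta_{k+1}\mid X_k)\big]-\big[\zeta_k-\mathbb E(\zeta_k\mid X_k)\big]+\zeta_k-\zeta_{k+1}.$$

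The first bracket is a martingale difference, and the second is one in reversed time. By the invariance principle, the partial sum process of each, divided by $\sqrt n$, is tight with continuous limits. The squares of their endpoints are uniformly integrable, since the second moments equal those of the limits. Also $\max_{0\le k\le n}|\zeta_k|/\sqrt n\to0$ in $L^2$. This gives tightness for $S_{\lfloor nt\rfloor}/\sqrt n$ and uniform integrability of $S_n^2/n$. Statement 2 follows.

For the remaining implication we choose $D$ to cancel the drift of $C$. The next lemma extends to this mixture a conclusion that Brown, Rosenthal and Zhou (2026) obtained for reversible chains.

**Lemma 8.** *Let $C$ be ergodic. Take an integer $k\ge a/b$, and put*
$$D=\Big(1-\frac a{bk}\Big)I+\frac a{bk}(C^*)^k .$$
*If $S_n/\sqrt n$ is tight under $P=aC+bD$, then $\|f\|_{-1}<\infty$.*

*Proof.* We have
$$I-P=a(2I-C-C^*)-\frac ak\sum_{j=0}^{k-1}(I-(C^*)^j)(I-C^*).$$
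Since $\|(I-C^j)g\|\le j\|(I-C)g\|$, inequality (1) gives
$$|\langle(I-P)u,g\rangle|\le a(k+1)\,\mathcal E_C(u)^{1/2}\mathcal E_C(g)^{1/2}.\tag{11}$$
For real $g$ this extends to complex $u$, with $\mathcal E(u)=\mathcal E(\operatorname{Re}u)+\mathcal E(\operatorname{Im}u)$.

Choose $\ell>0$ with $\mathbb P(|S_n|>\ell\sqrt n)\le1/8$ for all $n$. For small $t>0$, put $\varepsilon=2\ell^2t^2$ and
$$\varphi_t(x)=\sum_{n\ge0}\varepsilon(1-\varepsilon)^n\,\mathbb E(e^{itS_n}\mid X_0=x).$$
Then $|\varphi_t|\le1$. From $1-\mathbb E\cos(tS_n)\le\frac14+\frac12t^2\ell^2n$ we obtain $\operatorname{Re}\int\varphi_t\,d\lambda\ge1/2$.

The Markov property gives $\varphi_t=\varepsilon+(1-\varepsilon)e^{itf}P\varphi_t$, that is,
$$(I-P)\varphi_t=(1-e^{-itf})\varphi_t+\varepsilon(e^{-itf}-P\varphi_t).\tag{12}$$
Multiply by $\bar\varphi_t$, integrate and take real parts. This yields
$$a\mathcal E_C(\varphi_t)\le\mathcal E_P(\varphi_t)\le\big(\tfrac12\|f\|^2+4\ell^2\big)t^2 .\tag{13}$$

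Along some sequence $t\to0$, the functions $\varphi_t$ converge weak-$*$ in $L^\infty$ to a function $z$. By (13) and ergodicity, $z$ is constant, and $\operatorname{Re}z\ge1/2$. By (12), $t^{-1}(I-P)\varphi_t\to izf$ weakly in $L^2$. Apply (11) to $u=\varphi_t/t$ and use (13). In the limit, $|\langle f,g\rangle|\le\mathrm{const}\cdot\mathcal E_C(g)^{1/2}$ for all $g$. ∎

**Statement 1 implies Statement 3.** It suffices to show that $C$ is ergodic. Theorem 2 then gives strong mixing of the lazy chain, and Lemma 8 gives $\|f\|_{-1}<\infty$.

Suppose that $A$ is invariant for $C$, with $0<\lambda(A)<1$. Exchanging $A$ and $A^c$ if necessary, assume $f_A=f1_A\ne0$. Let $\Pi_A$ be conditional expectation given the partition $\{A,A^c\}$, and define copulas
$$D_tg=\Pi_Ag+t1_A(g-\Pi_Ag),\qquad0\le t<1 .$$
The chain of $aC+bD_t$ stays in $A$ or in $A^c$. On each part, its operator has norm less than 1 on centered functions.

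Statement 1 and the ergodic theorem force $\int_Af\,d\lambda=0$. By (3), $S_n/\sqrt n$ then converges to $\lambda(A)N(0,s(t))+\lambda(A^c)N(0,s')$, where $s'$ does not depend on $t$ and
$$\lambda(A)s(t)=2\big\langle f_A,((1-bt)I-aC)^{-1}f_A\big\rangle-\|f_A\|^2 .$$
The inner product is analytic in $t\in(-\infty,1)$. It is positive at $0$ and tends to $0$ as $t\to-\infty$, so it is not constant on $[0,1)$. For some $t$ we thus have $s(t)\ne s'$, and the limit is not normal. This contradiction completes the proof. ∎

**Proof of Corollary 4.** By (1), $\|(I-C)g\|_{-1}\le\sqrt2\|g\|$. For ergodic $C$, the range of $I-C$ is dense in $L^2_0$. With Theorem 1, this proves the first two assertions.

If the lazy chain is $\rho$-mixing, then it is strongly mixing and $I-C$ is invertible on $L^2_0$. So every nonzero $f$ is stable. Conversely, suppose that $\|f\|_{-1}<\infty$ for all $f\in L^2_0$. The uniform boundedness principle shows that $\{g\in L^2_0:\mathcal E_C(g)\le1\}$ is bounded. By (4), the lazy chain has $\rho_1<1$. ∎

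### 2.4 Theorem 3

For $u>0$, let $N(u)=\min\{n:\gamma_n\le u\}$. Since $N(u)>n$ exactly when $u<\gamma_n$,
$$\int_0^{1/4}N^2Q^2\,du=\sum_{n\ge0}(2n+1)\int_0^{\gamma_n}Q^2\,du .$$
So (2) means that the integral on the left is finite.

**Proof of Statement 1.** By Lemma 5, we only need $\|f\|_{-1}<\infty$. We use the truncation method of Maz'ya (2011).

Let $g\ge0$ be square integrable, with $\lambda(g>0)\le1/2$. For $j\in\mathbb Z$, put
$$g_j=\min\{(g-2^j)^+,2^j\},\qquad p_j=\lambda(g\ge2^{j+1}).$$
The increments of the $g_j$ have a common sign and add up to the increment of $g$. Hence $\sum_j\mathcal E_C(g_j)\le\mathcal E_C(g)$.

If $p_j>0$, take $n=N(p_j/4)$. The event $\{g(X_0)\ge2^{j+1},\ g(X_n)=0\}$ has probability at least $p_j/2-\alpha_n\ge p_j/4$. Therefore
$$4^jp_j/4\le\mathbb E\,(g_j(X_n)-g_j(X_0))^2\le2N(p_j/4)^2\mathcal E_C(g_j).$$

Let $Q_g$ be the nonincreasing rearrangement of $g$. The set $\{2^{j+1}\le Q_g<2^{j+2}\}$ lies in $(0,p_j]$, so
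$$\int_0^1\frac{Q_g(u)^2}{N(u/4)^2}\,du\le\sum_{j:\,p_j>0}\frac{4^{j+2}p_j}{N(p_j/4)^2}\le128\,\mathcal E_C(g).$$
The Hardy–Littlewood and Cauchy–Schwarz inequalities, with $Q(u)\le Q(u/4)$, now give
$$\langle f,g\rangle^2\le\Big(\int_0^1QQ_g\,du\Big)^2\le512\,\mathcal E_C(g)\int_0^{1/4}N^2Q^2\,du .$$
For general $g$, subtract a median and apply this bound to the positive and negative parts. Thus $\|f\|_{-1}<\infty$. ∎

**Proof of Statement 2.** Let $(\xi_k)_{k\in\mathbb Z}$ be independent variables with density $1/(4N(|u|))$ on $0<|u|<1/4$ and the remaining mass at $0$. If $\xi_k\neq0$, a particle with mark $\xi_k$ is born at time $k$. It is alive at times $k,\dots,k+N(|\xi_k|)-1$.

Let $Z_k$ record the ages and marks of the particles alive at time $k$, together with a fresh independent uniform variable. This is a stationary Markov chain on a standard Borel space, with nonatomic marginal. An isomorphism with $([0,1],\lambda)$ turns it into the chain of a copula $C$.

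For $n\ge0$, the expected number of particles born by time $0$ and alive at time $n$ is
$$\frac12\int_0^{1/4}\frac{(N-n)^+}{N}\,du\le\frac{\gamma_n}2 .\tag{14}$$
For $n\ge1$, replace $(\xi_k)_{k\le0}$ by an independent copy. This gives a version of $Z_n$ that is independent of $Z_0$ and differs from $Z_n$ with probability at most $\gamma_n$. Hence $\beta_n\le\gamma_n$, and in particular $C$ is ergodic.

Set $f=\operatorname{sign}(u)Q(|u|)$ when exactly one particle is alive and its mark is $u$. Set $f=0$ otherwise. This function is centered by symmetry. It is dominated by $Q$, because the expected number of living particles with absolute mark in $du$ is $du/2$.

Fix $\delta\in(0,1/4)$. Put
$$T_\delta=\int_\delta^{1/4}N^2Q^2\,du,\qquad\tau_N(k)=\min(k+1,N-k)^+.$$
Let $g$ be the sum, over living particles with marks $|u|>\delta$, of
$$\operatorname{sign}(u)\,Q(|u|)\,N(|u|)\,\tau_{N(|u|)}(\text{age}).$$
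This is a bounded function of the state.

We have $\sum_k\tau_N(k)\ge N^2/4$. By independence and (14), a given living particle is alone with conditional probability at least $7/8$. Hence
$$\langle f,g\rangle\ge\frac78\int_\delta^{1/4}Q^2N\cdot\frac{N^2}4\cdot\frac{du}{2N}=\frac7{64}T_\delta .$$

The contributions of different birth times to $g(Z_1)-g(Z_0)$ are independent and centered. Also $\sum_{k\in\mathbb Z}(\tau_N(k+1)-\tau_N(k))^2\le2N$. So
$$2\mathcal E_C(g)\le\int_\delta^{1/4}Q^2N^2\cdot2N\cdot\frac{du}{2N}=T_\delta .$$
Since $T_\delta\to\infty$ as $\delta\to0$, we conclude that $\|f\|_{-1}=\infty$. Lemma 8 provides the required $D$. For $a=1/2$, its choice $k=1$ gives $D=C^*$. ∎

## 3 Examples and remarks

**Example 9.** The following two ergodic chains satisfy the CLT for many functions, but they have no nonzero stable function.

(i) Let $X_{k+1}=(X_k+\xi_{k+1})/2$, with independent fair bits $\xi_k$. This autoregression is not strongly mixing (Andrews, 1984). For centered Lipschitz $f$ we have $\|C^nf\|=O(2^{-n})$, so the CLT holds and $\|f\|_{-1}<\infty$.

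Let $A_k$ be the set where ones form a majority of the first $2k+1$ binary digits. It has measure $1/2$. One step can change membership only if the $2k$ retained digits are tied, so $\mathcal E_C(1_{A_k})\to0$. By Theorem 2, for each nonzero $f\in L^2_0$ and each weight $b>0$, however small, the generic mixture fails the CLT.

(ii) Let $C$ move $x$ to $x\pm\theta$ modulo 1 with equal probabilities, where $\theta$ is irrational. Choose $n_k\to\infty$ with $n_k\theta\to0$ modulo 1. The sets $\{x:n_kx\bmod1<1/2\}$ violate Lemma 5(b).

Take $f(x)=\sqrt2\cos2\pi x$, so that $Cf=tf$ with $t=\cos2\pi\theta$. For symmetric $D$, the theorem of Kipnis and Varadhan gives the CLT under $aC+bD$. Since $C$ is symmetric, projecting $w$ onto $\mathbb Rf$ does not increase $q(w)$. Solving $|(1-at)s-1|\le b|s|$ then gives
$$J=\Big[\frac{a(1+t)}{2-a(1+t)},\ \frac{2-a(1-t)}{a(1-t)}\Big].$$
For generic $D$, the limit points of $\mathbb ES_n^2/n$ fill this interval.

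**Example 10.** For bounded functions, Theorem 3 replaces the classical condition $\sum\alpha_n<\infty$ by $\sum n\alpha_n<\infty$. Take $\gamma_n=1/(4(n+1)^2)$ and $Q=1$. We obtain a function with values in $\{-1,0,1\}$ that satisfies the CLT under both $C$ and $C^*$, while $S_n/\sqrt n$ is not tight under their average.

For geometric rates, (2) becomes $\int_0^1Q^2(u)\log^2(1/u)\,du<\infty$. A single chain needs only the first power of the logarithm. The choice $Q(u)=u^{-1/2}(3+\log(1/u))^{-3/2}$ lies between the two conditions. So the average of two geometrically ergodic copulas can lose a CLT that holds for each of them.

**Remark 11.** The lazy chain cannot be replaced by the original chain in Theorem 1. A chain that alternates between independent uniform draws from the two halves of $[0,1]$ is periodic, yet its lazy chain is $\rho$-mixing.

If the chain of $C$ is mixing in the ergodic-theoretic sense, the two conditions agree. Indeed, for $0\le g\le1$ the average $n^{-1}\sum_{k=1}^nC^kg$ has Dirichlet form at most $1/n$. By Lemma 5(c), these averages converge in $L^1$ to $\int g\,d\lambda$, uniformly in $g$. Rosenblatt (1972, Theorem 1) showed that this uniform ergodicity, together with mixing, implies strong mixing for a stationary Markov chain.

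**Conclusion.** The inheritance of mixing conditions by mixtures has an exact counterpart for the CLT. A single component secures the theorem for $f$ in all mixtures precisely when its lazy chain is strongly mixing and $f$ has finite $H_{-1}$ norm. The copulas of Theorem 2 come from a category argument. We do not know whether they can always be chosen so that $X_1$ is a function of $X_0$ under $D$.
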